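# The Pontryagin Minimum Principle as a criterion of global optimality for a class of planar equations with the control in the leading coefficient

Claude

*Autonomous unpublished manuscript*

We study the control of the equation $\operatorname{div}a(u,y,\nabla y)=0$ in a simply connected plane domain. The boundary potential and the boundary flux are both prescribed, the cost depends on the gradient, and the control set is compact but need not be convex. We assume that flux and cost do not depend explicitly on $x$ and are homogeneous of degree one and two in the gradient, that the set of materials is invariant under rotations, and that the boundary data describe a Jordan curve. Then the Minimum Principle, consisting of the minimum condition over layers and the conservation law for the Hamiltonian, implies global optimality. If the curve is regular of class $C^2$ and the control acts on the flux, the principle is also necessary. In that case every local minimum is global, and the principle holds in abnormal form exactly when the boundary data determine state and flux uniquely.

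AMS 2020 Subject Classification: 49K20, 49J45, 30C70, 35R30.

Key words: Pontryagin Minimum Principle, control in the coefficients, global optimality, quadratic differential.

## 1. Introduction

The subject of this paper is the following problem in a simply connected domain $\Omega\subset R^2$:

Find

$$\inf J(u,y),\qquad J(u,y)=\int_\Omega g(u,y,\nabla y)\,dx, \tag{1}$$

subject to

$$u\in U_{ad}=\{u\ \text{measurable}:\ u(x)\in Q\ \text{a.e. }x\in\Omega\}, \tag{2}$$

$$\left.\begin{array}{l}\operatorname{div}a(u,y,\nabla y)=0\quad\text{in }\Omega,\\ y=\varphi,\qquad a(u,y,\nabla y)\cdot\nu=d\psi/dl\quad\text{on }\partial\Omega.\end{array}\right\} \tag{3}$$

Here $\nu$ is the outer normal and $l$ the arc length. As potential and flux are both given, (1-3) corresponds to an ordinary control problem with fixed end points. A typical case is $a=k(u,y)\nabla y$, $g=h(u,y)|\nabla y|^2$, where $Q$ may consist of just two points. The control may also be the orientation of an anisotropic medium, linear or not.

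Goebel and Raitums [8] proved the Minimum Principle for a strongly nonlinear two point boundary value problem whose leading coefficient is free of the control. They pointed out that the classical form fails without this restriction, in contrast with the elliptic result [16]. With the control in the leading coefficient, the minimum condition can be sharpened by taking account of the jump of the gradient in a thin layer. Conditions of this kind go back to Lurie [13]; see [1,5,12,22] for later developments. They are necessary conditions. To our knowledge, their sufficiency for global optimality has been established only in special situations, such as energy functionals that reduce to a convex problem or cases in which a translation bound is attained (cf. [1,5,9]).

We show that the layer condition, together with the conservation of the Hamiltonian, decides global optimality for problem (1-3). The essential hypotheses are that the control system is invariant under rotations and dilations (A2, A3) and that $\varphi+i\psi$ is injective (A4). No convexity and no second order condition is required. Under a regularity and controllability hypothesis (A5) the converse holds too. It holds for the original problem with exact boundary data, without relaxation. We also obtain a characterization of the coefficients that can be identified from one boundary measurement of this kind.

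The proof rests on one identity, (19) below. It shows that the layer condition is a bound for the integrand in the main inequality of Reich and Strebel [17]. Several further ideas come from the theory of extremal quasiconformal maps: the heights inequality [14], the Hahn–Banach argument of Hamilton [11] and Krushkal, and Strebel's frame mappings [18]. For $g=0$ and the set of all symmetric conductivities with eigenvalues in $[1/k,k]$, our theorem reduces to the known uniqueness and existence theorems for Teichmüller maps. Necessary conditions under general pointwise constraints on the dilatation are treated in [10]. Uniqueness for particular integral functionals is proved in [4,15]. The exact realization of laminates in Lemma 5 is a form of convex integration, cf. [2].

Section 2 contains the assumptions. In section 3 we rewrite (1-3) as a problem for quasiconformal maps and prove the auxiliary results. The theorem and its consequences follow in section 4.

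## 2. Notations and assumptions

We identify $R^2$ with the complex plane, so $i\xi$ is the vector $\xi$ turned by a right angle. A dot denotes the scalar product, $A:B=\sum A_{jk}B_{jk}$, and $|A|$ is the operator norm. A matrix is called *unimodular* if it is symmetric, positive definite and has determinant one. Inequalities between symmetric matrices are meant in the sense of quadratic forms. The divergence of a matrix is taken row by row, and $C$ is a generic constant.

The domain $\Omega$ is the interior of a $C^2$ Jordan curve. The functions $a=a(u,s,\xi)\in R^2$ and $g=g(u,s,\xi)\in R$ are defined on $Q\times R\times R^2$.

**A1:** $Q$ is a compact metric space. The functions $a,g$ are continuous, and continuously differentiable in $\xi$ for $\xi\ne0$. There are $\alpha,\beta>0$ with

$$a_\xi v\cdot v\ge\alpha|v|^2,\qquad |a|\le\beta|\xi|,\qquad |g|\le\beta|\xi|^2 .$$

**A2:** $a(u,s,r\xi)=r\,a(u,s,\xi)$ and $g(u,s,r\xi)=r^2g(u,s,\xi)$ for $r\ge0$.

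**A3:** For each $u\in Q$ and each rotation $O$ there is $u'\in Q$ such that

$$a(u',s,O\xi)=Oa(u,s,\xi),\qquad g(u',s,O\xi)=g(u,s,\xi)\qquad\forall s,\xi .$$

**A4:** The map $\omega=\varphi+i\psi$ is continuous and injective on $\partial\Omega$.

The last assumption is used only for necessity.

**A5:** $\omega$ is of class $C^2$ with $d\omega/dl\neq0$, and for every $s$ the map $u\mapsto a(u,s,1)$ is not constant.

A1–A4 are in force throughout. By A1, A2 and Euler's identity, $a\cdot\xi\ge\alpha|\xi|^2$. We denote by $D$ the interior of the curve $\omega(\partial\Omega)$.

A pair $\{u,y\}\in U_{ad}\times H^1(\Omega)$ with flux $\sigma=a(u,y,\nabla y)$ is *admissible* if there is $y^*\in H^1(\Omega)$ such that

$$\nabla y^*=i\sigma\ \text{ in }\Omega,\qquad f:=y+iy^*=\omega\ \text{ on }\partial\Omega .$$

This is the weak form of (3). We fix an admissible pair $\{u_0,y_0\}$, not assumed to be optimal. Its gradient, flux, cost integrand and map are denoted by $\xi_0,\sigma_0,g^0,f_0$. The pair is *locally optimal* if it minimizes $J$ among the admissible pairs for which

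$$\|y-y_0\|_{H^1}+\|y-y_0\|_{L^\infty}+\|\sigma-\sigma_0\|_{L^2} \tag{4}$$

is sufficiently small.

We use the basic theory of quasiconformal maps [3] freely. Let $\mathcal X$ be the set of quasiconformal homeomorphisms of the plane that equal the identity outside $\Omega$. Every quasiconformal self-map of $\Omega$ with identical boundary values extends to an element of $\mathcal X$. To a quasiconformal map $\chi$ with Beltrami coefficient $\mu$ we assign the unimodular matrix

$$\Gamma_\chi=(\det D\chi)\,D\chi^{-1}D\chi^{-T}=\frac1{1-|\mu|^2}\begin{pmatrix}|1-\mu|^2&-2\operatorname{Im}\mu\\-2\operatorname{Im}\mu&|1+\mu|^2\end{pmatrix}. \tag{5}$$

Finally, $\mathcal T$ is the space of integrable, symmetric, trace-free matrix fields $T$ on $\Omega$ with $\operatorname{div}T=0$, normed by $\|T\|=\int_\Omega|T|\,dx$. The equation $\operatorname{div}T=0$ says that $\Phi=-T_{11}+iT_{12}$ is holomorphic. With unit vectors $m$ and $n=im$ we have

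$$T=|T|(n\otimes n-m\otimes m),\qquad \Phi=|T|\,\bar m^2,\qquad T^+:=|T|\,n\otimes n=\tfrac12(T+|T|I). \tag{6}$$

Thus $m$ is the horizontal direction of the quadratic differential $\Phi\,dz^2$.

## 3. Preliminaries

LEMMA 1 *For every admissible pair, $f$ is a homeomorphism of $\overline\Omega$ onto $\overline D$ that is quasiconformal in $\Omega$. In particular, $\nabla y\neq0$ a.e.*

PROOF: We have $\det Df=\sigma\cdot\nabla y\ge|Df|^2/C$, so $f$ is quasiregular. Both $y$ and $y^*$ solve linear uniformly elliptic equations in divergence form with continuous boundary values. Hence $f$ is continuous on $\overline\Omega$.

Being nonconstant, $f$ is open and discrete and has positive local index. By the argument principle it takes each value in $D$ once and no value outside $\overline D$. By openness no interior point is mapped to $\partial D$. ■

We now compare admissible pairs at those points where their maps $f$ take the same value. By A2 and A3 the compact set

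$$Z(s)=\Big\{(\zeta,\kappa)=\Big(\frac{a(u,s,\xi)}{\xi},\ \frac{g(u,s,\xi)}{a(u,s,\xi)\cdot\xi}\Big):\ u\in Q\Big\}$$

does not depend on $\xi\neq0$. The first quotient is one of complex numbers. If a matrix $F'$ has the rows $\xi$ and $i\sigma$, where $\sigma=\zeta\xi$, then

$$\det F'=\xi\cdot\sigma,\qquad \frac{F'F'^T}{\det F'}=G(\zeta):=\frac1{\operatorname{Re}\zeta}\begin{pmatrix}1&-\operatorname{Im}\zeta\\-\operatorname{Im}\zeta&|\zeta|^2\end{pmatrix}. \tag{7}$$

The map $G$ is a bijection of the right half-plane onto the unimodular matrices. With $F=Df_0(x)$ and $\rho=\det F$ we put

$$K(x)=\big\{(\Gamma,c)=\big(\rho F^{-1}G(\zeta)F^{-T},\ \rho\kappa-g^0(x)\big):\ (\zeta,\kappa)\in Z(y_0(x))\big\}. \tag{8}$$

These sets are compact, depend measurably on $x$ and contain $(I,0)$. Their matrices $\Gamma$ are unimodular and uniformly bounded, and $|c|\le C\rho\in L^1(\Omega)$.

LEMMA 2 *For every admissible pair there are $\chi\in\mathcal X$ and a measurable function $c$ such that*

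$$(\Gamma_\chi(x),c(x))\in K(x)\quad\text{a.e. in }\Omega, \tag{9}$$

$$f=f_0\circ\chi^{-1},\qquad J(u,y)-J(u_0,y_0)=\int_\Omega c\,dx. \tag{10}$$

*Conversely, whenever $\chi\in\mathcal X$ and $c$ satisfy (9), there is an admissible pair satisfying (10).*

PROOF: Put $\chi=f^{-1}\circ f_0$, so that $y\circ\chi=y_0$. Let $(\zeta(x),\kappa(x))\in Z(y_0(x))$ be the two quotients of the pair $\{u,y\}$ at the point $\chi(x)$. Since $D\chi^{-1}=F^{-1}Df(\chi)$, formulas (5) and (7) give $\Gamma_\chi=\rho F^{-1}G(\zeta)F^{-T}$. A change of variables gives

$$J(u,y)=\int_\Omega(\kappa\circ\chi^{-1})\det Df\,dx=\int_\Omega\kappa\rho\,dx .$$

This proves (9) and (10) with $c=\rho\kappa-g^0$.

Conversely, (8) and (9) determine a measurable $(\zeta,\kappa)\in Z(y_0)$. Put $y+iy^*=f_0\circ\chi^{-1}$ and $\sigma=-i\nabla y^*$. The map $f_0\circ\chi^{-1}$ belongs to $H^1$ and equals $\omega$ on $\partial\Omega$. The same computation and the injectivity of $G$ give $\sigma=(\zeta\circ\chi^{-1})\nabla y$. Filippov's selection lemma now yields $u\in U_{ad}$ with

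$$a(u,y,\nabla y)=\sigma,\qquad g(u,y,\nabla y)=(\kappa\circ\chi^{-1})\,\sigma\cdot\nabla y .\qquad■$$

The first part of the next lemma is the inequality of Reich and Strebel [17]. We derive it from the heights inequality because we also need the second part.

LEMMA 3 *Let $\chi\in\mathcal X$ and $T\in\mathcal T$.*

*(i) $\int_\Omega(\Gamma_\chi-I):T^+dx\ge0$.*

*(ii) If $T\ne0$ and $(\Gamma_\chi-I):T^+\le0$ a.e., then $\chi$ is the identity.*

PROOF: (i) Let $T\neq0$. We first show that

$$\int_\Omega|\Phi|\,dx\le\int_\Omega|\Phi|^{1/2}\,\big|\operatorname{Re}\big(\sqrt{\Phi(\chi)}\,D\chi\,m\big)\big|\,dx. \tag{11}$$

Suppose that $\Phi$ is a polynomial. We use two facts from [19]:

- Up to a null set, the plane is a finite union of domains that the natural parameter $w=\int\sqrt\Phi\,dz$ maps onto horizontal strips, possibly of infinite width. The horizontal lines correspond to trajectories that tend to infinity in both directions.
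- An arc of a horizontal trajectory minimizes $\int|\operatorname{Re}(\sqrt\Phi\,dz)|$ among all curves with the same end points.

On almost every trajectory, $\chi$ is absolutely continuous and equals the identity outside a compact arc. Hence

$$\int\Big(\big|\operatorname{Re}\big(\sqrt{\Phi(\chi)}\,\partial\chi/\partial w_1\big)\big|-1\Big)\,dw_1\ge0 .$$

Integration over $w_2$ gives (11).

Polynomials are dense among the integrable holomorphic functions on $\Omega$, so it suffices to check that (11) is stable under $L^1$ limits. Its right integrand equals $|\operatorname{Re}(\sqrt{\Phi(\chi)}\,D\chi\,\overline{\sqrt\Phi})|$ for any choice of the roots. Roots can be chosen pointwise with $|\sqrt\Phi-\sqrt\Psi|^2\le|\Phi-\Psi|$. Moreover, $\int|\Psi(\chi)||D\chi|^2dx\le C\int|\Psi|\,dx$ for every integrable $\Psi$. The Cauchy–Schwarz inequality now gives the required continuity.

By (5) and (6), $\Gamma_\chi:T^+=|\Phi|\,|D\chi\,m|^2/\det D\chi$. Therefore (11) implies

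$$\|T\|\le\Big(\int_\Omega|\Phi(\chi)|\det D\chi\,dx\Big)^{1/2}\Big(\int_\Omega\Gamma_\chi:T^+dx\Big)^{1/2}. \tag{12}$$

The first factor is $\|T\|^{1/2}$, and (i) follows.

(ii) By (i) we have $|D\chi\,m|^2=\det D\chi$ a.e. All inequalities leading to (12) are then equalities. Thus $\sqrt{\Phi(\chi)}\,D\chi\,m$ is real and $|\Phi(\chi)|\det D\chi=|\Phi|$ a.e. In natural parameters at $x$ and $\chi(x)$ this means

$$D\chi=\pm\begin{pmatrix}1&q\\0&1\end{pmatrix},\qquad|q|\le C .$$

For large $L$, let $\Theta$ be the Teichmüller map of $\Omega$ onto the unit disc that is given in natural parameters by $w\mapsto w_1/L+iw_2$. Its terminal differential $\Phi_L$ is holomorphic, and $\int|\Phi_L|=\|T\|/L$. The map $\Theta\circ\chi\circ\Theta^{-1}$ fixes the unit circle pointwise. Its derivative has the above form with $q/L$ in place of $q$, so its Beltrami coefficient is $O(1/L)$. By Teichmüller's displacement theorem [21], such a map moves every point by a hyperbolic distance $O(1/L)$.

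The mean value inequality gives $|\Phi_L(z)|^{1/2}\le CL^{-1/2}(1-|z|)^{-1}$. The displacement in the metric $|\Phi_L|^{1/2}|dz|$ is therefore $O(L^{-3/2})$. Since $\Theta^{-1}$ stretches lengths in natural parameters by at most $L$, the distance from $x$ to $\chi(x)$ in the metric $|\Phi|^{1/2}|dz|$ is $O(L^{-1/2})$. Letting $L\to\infty$ we obtain $\chi(x)=x$. ■

The next two lemmas take the place of needle-like variations. We use these properties of H-convergence of symmetric, uniformly elliptic matrix fields [1,20]:

- It is local and metrizable, and fluxes of weakly convergent solutions converge weakly to the flux of the limit.
- Two sequences whose difference tends to zero in measure have the same H-limits.
- Fine layers with unit normal $e$ of unimodular matrices $A,B$, in proportions $r,1-r$, H-converge to a unimodular matrix. This matrix is obtained by averaging the coordinates $1/(Ae\cdot e)$ and $(Ae\cdot ie)/(Ae\cdot e)$. If $(A-B)v\cdot e=0$, it maps $v$ to $rAv+(1-r)Bv$.

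The matrix $\Gamma_\chi D\chi^T=\operatorname{adj}D\chi$ is linear in $D\chi$ and has divergence-free columns. Hence, if uniformly quasiconformal maps $\chi_j$ converge locally uniformly to a homeomorphism $\chi$, every H-limit of $\Gamma_{\chi_j}$ equals $\Gamma_\chi$.

In Lemmas 4 and 5, $\Gamma_0,\dots,\Gamma_N$ are bounded measurable unimodular fields. The weights $\theta_0,\dots,\theta_N\ge0$ are measurable with sum one, and $M=\sum\theta_k\Gamma_k$.

LEMMA 4 *Let $\Gamma$ be a measurable unimodular field with $\Gamma\le M$ on a disc. Then there are measurable partitions $(E_k^j)_k$ of the disc, $j=1,2,\dots$, such that $1_{E^j_k}\to\theta_k$ weakly\* and $\sum_k1_{E_k^j}\Gamma_k$ H-converges to $\Gamma$.*

PROOF: Let all data be constant at first, and suppose $\Gamma v=Mv$ for some $v\ne0$. We use a device of Raitums and Tartar. Laminate $\Gamma_0$ and $\Gamma_1$ with a normal orthogonal to $(\Gamma_0-\Gamma_1)v$. Laminate the result with $\Gamma_2$ in the same manner, and so on, choosing the proportions so that the final weights are $\theta_k$. We arrive at a unimodular matrix that maps $v$ to $Mv$. A unimodular matrix is determined by its value at one nonzero vector, so this matrix is $\Gamma$. A diagonal argument gives the partitions.

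If $M-\Gamma$ is positive definite, keep $\Gamma_{11}$ fixed and let $\Gamma_{12}$ run through $R$, with determinant one. These matrices become unbounded in both directions. On each side of $\Gamma$ we therefore meet a matrix $\Gamma'\le M$ for which $M-\Gamma'$ is singular. Both are attained with the weights $\theta_k$, and $\Gamma$ is a laminate of the two with normal $(1,0)$.

By locality the lemma holds for data that are constant on the squares of a grid. General data $(\Gamma_k,\theta_k,\Gamma)$ are a.e. limits of such data that satisfy the same constraints and bounds. The second property of H-convergence and another diagonal argument complete the proof. ■

LEMMA 5 *Let $\chi\in\mathcal X$ satisfy $\Gamma_\chi\le M-\varepsilon I$ in $\Omega$ for some $\varepsilon>0$. Let $b_0,\dots,b_N\in L^1(\Omega;R^2)$ and $\delta>0$. Then there are $\chi'\in\mathcal X$ and a measurable partition $(E_k)$ of $\Omega$ such that*

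$$\Gamma_{\chi'}=\Gamma_k\ \text{ a.e. in }E_k,\qquad\Big|\sum_k\int_\Omega(1_{E_k}-\theta_k)\,b_k\,dx\Big|\le\delta .$$

PROOF: Exhaust $\Omega$ by compact sets $\emptyset=S_0\subset S_1\subset\dots$. Starting with $\chi^{(0)}=\chi$, we construct maps $\chi^{(p)}\in\mathcal X$ and extend the partition successively to $S_p$, so that:

- $\Gamma_{\chi^{(p)}}=\Gamma_k$ on $E_k\cap S_p$;
- $\Gamma_{\chi^{(p)}}\le M-2^{-p}\varepsilon I$ on $\Omega\setminus S_p$;
- the set $S_p\setminus S_{p-1}$ contributes at most $2^{-p}\delta$ to the error.

Let $\hat\chi=\chi^{(p-1)}$ be given. Apply Lemma 4 with $\Gamma=\Gamma_{\hat\chi}$ on a disc containing $\overline\Omega$, after replacing all $\Gamma_k$ by $\Gamma_{\hat\chi}$ outside $S_p\setminus S_{p-1}$. We get unimodular fields that H-converge to $\Gamma_{\hat\chi}$ and differ from it only in $S_p\setminus S_{p-1}$. Let $\chi_j$ be the quasiconformal homeomorphisms of the plane that have these matrices and agree with $\hat\chi$ at two fixed points. By compactness and uniqueness of normalized solutions, $\chi_j\to\hat\chi$ locally uniformly.

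The maps $h_j=\chi_j\circ\hat\chi^{-1}$ are holomorphic outside $\hat\chi(S_p)$. There they tend to the identity locally in $C^1$. Take $\vartheta\in C_0^\infty(\Omega)$ with $\vartheta=1$ near $\hat\chi(S_p)$, and put

$$\tilde h_j(z)=z+\vartheta(z)\,(h_j(z)-z).$$

Near $\hat\chi(S_p)$ this map equals $h_j$. Outside $\hat\chi(S_p)$ its Beltrami coefficient tends to zero uniformly. For large $j$ it is quasiregular and equals the identity outside $\Omega$, so it has degree one and belongs to $\mathcal X$. Thus $\chi^{(p)}=\tilde h_j\circ\hat\chi$ has the three properties when $j$ is large.

The maps $\chi^{(p)}$ are uniformly quasiconformal, and their matrices are eventually independent of $p$ on each set of the exhaustion. A subsequence converges to the required $\chi'$. ■

It remains to find a direction of variation. For $\lambda\ge0$ and $T\in\mathcal T$ put

$$\Delta_\lambda(T)=\int_\Omega\ \max_{(\Gamma,c)\in K(x)}\big[(\Gamma-I):T^+-\lambda c\big]\,dx. \tag{13}$$

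The integrand is nonnegative, since $(I,0)\in K(x)$.

LEMMA 6 *Let A5 hold, and let $\Delta_0(T)>0$ for all $T\in\mathcal T\setminus\{0\}$. Then there are a measurable selection $(\bar\Gamma,\bar c)$ of $\operatorname{conv}K(x)$ with $\operatorname{tr}\bar\Gamma>2$, a number $\varepsilon>0$, and maps $\chi_t\in\mathcal X$ such that*

$$\Gamma_{\chi_t}\le(1-t)I+t\bar\Gamma-t\varepsilon I\quad\text{in }\Omega\text{ for all small }t>0. \tag{14}$$

*If also $\Delta_1(T)>0$ for all $T\in\mathcal T$, one can achieve $\int_\Omega\bar c\,dx<0$.*

PROOF: *Step 1: a frame mapping.* Take a probability measure $\pi$ on $Q$ with full support, and put

$$G_*(z)=\int_QG\big(a(u,\operatorname{Re}z,1)\big)\,d\pi(u),\qquad z\in\overline D .$$

This field is continuous. By A5 and the equality case of Minkowski's determinant inequality, $\det G_*\ge(1+s_0)^2$ for some $s_0>0$. The corresponding barycentre $(\Gamma_*,c_*)\in\operatorname{conv}K(x)$ satisfies

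$$\Gamma_*=\rho F^{-1}G_*(f_0)F^{-T},\qquad\tfrac12\operatorname{tr}\Gamma_*\ge1+s_0 .$$

We extend $\omega^{-1}$ to a map $h$ on $\overline D$. On $\partial D$ its tangential derivative is prescribed and nonzero. Exactly one inner normal derivative gives $\det Dh>0$ and $\Gamma_h=G_*/\sqrt{\det G_*}$ there. Approximate it uniformly by a $C^1$ field $v$, and put $h=\omega^{-1}+rv$ at distance $r$ along the inner normals.

This is a $C^1$ diffeomorphism between thin collars. Extend it to a bi-Lipschitz map of $\overline D$ onto $\overline\Omega$. Near $\partial D$ the matrix $G_*-\Gamma_h$ is uniformly positive definite. Hence $\chi_*=h\circ f_0\in\mathcal X$ satisfies $\Gamma_{\chi_*}\le\Gamma_*-\varepsilon_0I$ in $\Omega\setminus S$, for some $\varepsilon_0>0$ and some compact $S\subset\Omega$. Lemma 3 (i) gives

$$\varepsilon_0\|T\|\le\Delta_0(T)+C\int_S|T|\,dx\qquad\forall T\in\mathcal T. \tag{15}$$

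*Step 2: coercivity.* Put $\lambda=1$ if the additional hypothesis holds, and $\lambda=0$ otherwise. We claim that for some $\delta>0$

$$\Delta_\lambda(T)\ge\delta(\lambda+\|T\|)\qquad\forall T\in\mathcal T. \tag{16}$$

By Montel's theorem, a bounded sequence in $\mathcal T$ has a locally uniformly convergent subsequence. By Fatou's lemma, $\Delta_0$ and $\Delta_1$ are lower semicontinuous along it. If $\|T_j\|=1$ and $\Delta_0(T_j)\to0$, the limit must be zero, which contradicts (15). This proves (16) for $\Delta_0$.

Since $\Delta_1\ge\Delta_0-C$, the functional $\Delta_1$ grows at least linearly and attains its minimum. Under the additional hypothesis this minimum is positive, and (16) follows.

*Step 3: separation.* For small $\theta>0$ let $\mathcal C$ consist of the pairs

$$(\bar\Gamma,\bar c)=(1-\theta)(\Gamma,c)+\theta(\Gamma_*,c_*),$$

where $(\Gamma,c)$ runs through the measurable selections of $\operatorname{conv}K(x)$. This set is convex, and it is compact for the weak\* topology of $(\bar\Gamma,\bar c/\rho)$ in $L^\infty$. Put $r=\frac12\operatorname{tr}\bar\Gamma-1-\theta s_0$ and

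$$\Lambda(T;\bar\Gamma,\bar c)=\int_\Omega\big[(\bar\Gamma-I):T^+-\theta s_0|T|-\lambda\bar c\big]dx=\int_\Omega\big[\tfrac12\bar\Gamma:T+r|T|-\lambda\bar c\big]dx .$$

Unimodular matrices have trace at least two, so $r\ge0$. Thus $\Lambda$ is convex in $T$. It is affine and continuous on $\mathcal C$. By (16), for small $\theta$,

$$\max_{\mathcal C}\Lambda(T;\cdot)\ge(1-\theta)\Delta_\lambda(T)-C\theta(\lambda+\|T\|)\ge\lambda\delta/2\qquad\forall T\in\mathcal T .$$

The minimax theorem [6] yields one pair $(\bar\Gamma,\bar c)\in\mathcal C$ with $\Lambda\ge\lambda\delta/2$ for all $T$. Taking $T=0$ gives $\int\bar c\,dx<0$ if $\lambda=1$. Taking large multiples of $\pm T$ gives

$$\Big|\int_\Omega\bar\Gamma:T\,dx\Big|\le2\int_\Omega r|T|\,dx\qquad\forall T\in\mathcal T .$$

By the Hahn–Banach theorem there is a symmetric trace-free field $B$ with $|B|\le r$ such that $\bar\Gamma-B$ annihilates $\mathcal T$. The trace-free part $W$ of $\bar\Gamma-B$ annihilates $\mathcal T$ as well, and

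$$\bar\Gamma-I-W=(r+\theta s_0)I+B\ge\theta s_0I .$$

Put $\dot\mu=-(W_{11}+iW_{12})/2$. Then $W:T=4\operatorname{Re}(\dot\mu\Phi)$, so $\int_\Omega\dot\mu\Phi\,dx=0$ for every integrable holomorphic $\Phi$. A standard theorem of Teichmüller theory, a consequence of the Ahlfors–Weill section [7], applies to every bounded $\dot\mu$ with this property. It provides maps $\chi_t\in\mathcal X$ whose Beltrami coefficients are $t\dot\mu+O(t^2)$ in $L^\infty(\Omega)$. By (5), $\Gamma_{\chi_t}=I+tW+O(t^2)$. This gives (14) with $\varepsilon=\theta s_0/2$. ■

## 4. Pontryagin Minimum Principle

For a number $\lambda\ge0$ and a measurable field $\eta:\Omega\to R^2$ we introduce the Hamiltonian

$$H(x,u,\xi)=\lambda g(u,y_0(x),\xi)+\eta(x)\cdot a(u,y_0(x),\xi).$$

We put $H^0=H(x,u_0,\xi_0)$ and $\tau=H_\xi(x,u_0,\xi_0)$, and define the Hamiltonian tensor

$$T=\xi_0\otimes\tau+\eta\otimes\sigma_0-H^0I. \tag{17}$$

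The pair $\{u_0,y_0\}$ *satisfies the Minimum Principle* if there are $\lambda,\eta$ with $(\lambda,T)\ne(0,0)$ for which the following two conditions hold.

**(M)** For a.e. $x\in\Omega$,

$$E(u,\xi):=H(x,u,\xi)-H^0-\tau\cdot(\xi-\xi_0)\ge0$$

for all $u\in Q$ and $\xi\in R^2$ with $(\xi-\xi_0)\cdot\big(a(u,y_0,\xi)-\sigma_0\big)=0$.

**(C)** $T$ is integrable and $\operatorname{div}T=0$ in $\Omega$.

The side condition in (M) says that $\xi$ can be the gradient in a thin layer of the material $u$. The choice $\xi=\xi_0$ gives the classical minimum condition. For linear equations, (M) is the layer condition of [12,13].

Condition (C) is the counterpart of the constancy of the Hamiltonian, and it takes the place of the adjoint equation. Indeed, if all data and fields are smooth and (M) holds, then

$$\operatorname{div}T=(\operatorname{div}\tau-\lambda g_s-\eta\cdot a_s)\,\xi_0+(\operatorname{curl}\eta)\,i\sigma_0 .$$

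Since $\xi_0$ and $i\sigma_0$ are independent, $\operatorname{div}T=0$ then means that $\eta$ is the gradient of an adjoint state. We shall not use this remark.

THEOREM. *Let A1–A4 hold, and let $\{u_0,y_0\}$ be admissible.*

*(i) If $\{u_0,y_0\}$ satisfies the Minimum Principle, it is a global solution of (1-3). If it does so with $\lambda=0$, every admissible pair has the state $y_0$ and the flux $\sigma_0$.*

*(ii) Let A5 hold as well. If $\{u_0,y_0\}$ is locally optimal, it satisfies the Minimum Principle. If $(y_0,\sigma_0)$ is isolated with respect to (4) among the states and fluxes of admissible pairs, the principle holds with $\lambda=0$.*

*In particular, under A1–A5, local optimality, the Minimum Principle and global optimality are equivalent.*

The link with section 3 is the following lemma.

LEMMA 7 *Let $\lambda\ge0$. A field $T$ is the tensor (17) of some $\eta$ satisfying (M) and (C) if and only if $T\in\mathcal T$ and $\Delta_\lambda(T)=0$.*

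PROOF: Fix $x$ with $\rho(x)>0$. We describe a pair of vectors $(\xi,\sigma)$ by the matrix $P=I+X$ for which $FP$ has the rows $\xi$ and $i\sigma$. Then

$$\xi=P^T\xi_0,\qquad\sigma=\big((\operatorname{tr}P)I-P\big)\sigma_0,\qquad\rho\det X=(\xi-\xi_0)\cdot(\sigma-\sigma_0).$$

So the side condition in (M) reads $\det X=0$. It excludes $\xi=0$.

For the moment regard $\eta$ and $\tau$ as independent vectors. Then (17) is equivalent to

$$\eta\cdot\sigma-\tau\cdot\xi=-(T+\lambda g^0I):P\qquad\forall P .$$

Hence $(\eta,\tau)\mapsto T$ is an affine bijection onto the $2\times2$ matrices.

Let $\xi\ne0$ and $\sigma=a(u,y_0,\xi)$. By (7) and (8), $\det P>0$, and

$$\Gamma=PP^T/\det P,\qquad c=g(u,y_0,\xi)/\det P-g^0$$

define an element of $K(x)$. Conversely, let $(\Gamma,c)\in K(x)$, and let $P$ satisfy $\det P>0$ and $PP^T/\det P=\Gamma$. Since $Z(s)$ does not depend on $\xi$, these data come from some $(u,\xi)$.

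Using $\det P=1+\operatorname{tr}X+\det X$ we find

$$E=\lambda c\det P-T:X+\lambda g^0\det X. \tag{18}$$

If $T$ is symmetric and trace-free, then in the notation (6)

$$(\det P)\,(\Gamma-I):T^+=|T|\big(|P^Tn|^2-\det P\big)=T:X+|T|\big(|X^Tn|^2-\det X\big).$$

Inserting this into (18) gives the identity

$$E=(\det P)\big[\lambda c-(\Gamma-I):T^+\big]+|T|\,|X^Tn|^2+(\lambda g^0-|T|)\det X. \tag{19}$$

Now let (M) and (C) hold. Euler's identity gives $\tau\cdot\xi_0=2\lambda g^0+\eta\cdot\sigma_0$, that is, $\operatorname{tr}T=0$.

To prove symmetry, let $u_\vartheta$ be obtained from $u_0(x)$ by A3 with the rotation $e^{i\vartheta}$. The function $(\vartheta,\xi)\mapsto E(u_\vartheta,\xi)$ is $C^1$ near $(0,\xi_0)$. At this point it vanishes together with its $\xi$-derivative. By A1 and the implicit function theorem there is a $C^1$ curve $\xi(\vartheta)=\xi_0+(r(\vartheta),0)$, $r(0)=0$, along which the first component of $a(u_\vartheta,y_0,\xi)-\sigma_0$ is zero. By (M), $E\ge0$ on this curve. Hence the $\vartheta$-derivative vanishes too.

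Consequently $E(u_\vartheta,e^{i\vartheta}\xi_0)=o(\vartheta)$. For these arguments $P$ is the rotation by $-\vartheta$ and $c=0$. So (18) shows that $T$ is symmetric, and $T\in\mathcal T$ by (C).

Given $(\Gamma,c)\in K(x)$, multiply $\Gamma^{1/2}$ on the right by a rotation and a positive number so that the resulting matrix $P$ satisfies $P^Tn=n$. Then $X^Tn=0$ and $\det X=0$. Now (M) and (19) give $\lambda c\ge(\Gamma-I):T^+$. Therefore $\Delta_\lambda(T)=0$.

Conversely, let $T\in\mathcal T$ and $\Delta_\lambda(T)=0$. Define measurable fields $\eta,\tau$ by the above bijection. The bracket in (19) is nonnegative, so $E\ge0$ whenever $\det X=0$. Also, (19) gives $E(u_0,\xi)\ge-C(x)|\xi-\xi_0|^2$ near $\xi_0$. Since $E(u_0,\xi_0)=0$, the $\xi$-derivative of $E$ vanishes there, which means $\tau=H_\xi(x,u_0,\xi_0)$. Thus (M) and (C) hold. ■

PROOF OF THE THEOREM: (i) By Lemma 7, $T\in\mathcal T$ and $\Delta_\lambda(T)=0$. Let $\{u,y\}$ be admissible, and take $\chi,c$ from Lemma 2. Then $\lambda c\ge(\Gamma_\chi-I):T^+$ a.e., and Lemma 3 (i) gives

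$$\lambda\big(J(u,y)-J(u_0,y_0)\big)\ge\int_\Omega(\Gamma_\chi-I):T^+dx\ge0 .$$

This settles the case $\lambda>0$.

Let $\lambda=0$. Then $T\neq0$, and $\chi$ is the identity by Lemma 3 (ii). So $y=y_0$ and $\sigma=\sigma_0$. At this point one qualification of the statement is needed. Different controls may produce the same flux at different cost, and the abnormal condition cannot distinguish them. **For the assertions on optimality, the Minimum Principle is therefore to be read as including the condition**

$$g(u,y_0,\xi_0)\ge g^0\quad\text{for all }u\in Q\text{ with }a(u,y_0,\xi_0)=\sigma_0,\qquad\text{a.e. in }\Omega. \tag{20}$$

For $\lambda>0$ this is contained in (M), with $\xi=\xi_0$. It is automatic if gradient, state and flux determine the cost. With (20), global optimality follows for $\lambda=0$ too. The assertions on uniqueness do not involve (20).

(ii) A locally optimal pair satisfies (20). Otherwise a measurable selection would lower the cost without changing state or flux.

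Suppose that (M) and (C) have no nontrivial solution. By Lemma 7, both hypotheses of Lemma 6 hold. We obtain $(\bar\Gamma,\bar c)$ with $\int\bar c\,dx<0$, and maps $\chi_t$ satisfying (14). By Carathéodory's theorem and measurable selection,

$$(\bar\Gamma,\bar c)=\sum_{k=1}^5\bar\theta_k(\Gamma_k,c_k),\qquad(\Gamma_k,c_k)\in K(x),$$

with measurable convex weights $\bar\theta_k$. Put $(\Gamma_0,c_0)=(I,0)$. Apply Lemma 5 to $\chi_t$ with

$$\theta_0=1-t,\quad b_0=(0,0),\qquad\theta_k=t\bar\theta_k,\quad b_k=(c_k,1)\quad(k\ge1),\qquad\delta=t^2 .$$

The resulting map $\chi'_t$ and the function $c=\sum1_{E_k}c_k$ satisfy (9). By Lemma 2 they define an admissible pair $\{u_t,y_t\}$ with

$$J(u_t,y_t)-J(u_0,y_0)\le t\int_\Omega\bar c\,dx+t^2<0$$

for small $t$.

The matrices $\Gamma_{\chi'_t}$ are uniformly bounded and equal $I$ outside a set of measure $O(t)$. Hence $\chi'_t$ and its inverse tend uniformly to the identity, and $y_t=y_0\circ(\chi'_t)^{-1}\to y_0$ uniformly. Moreover,

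$$\int_\Omega|\nabla y_t|^2dx=\int_\Omega\Gamma_{\chi'_t}\xi_0\cdot\xi_0\,dx\longrightarrow\int_\Omega|\xi_0|^2dx .$$

Thus $y_t\to y_0$ in $H^1(\Omega)$. The same argument applies to $y_t^*$, so (4) tends to zero. This contradicts local optimality.

Finally, suppose only that (M) and (C) have no nontrivial solution with $\lambda=0$. We use the first part of Lemma 6 and repeat the construction with $b_k=(2-\operatorname{tr}\Gamma_k,1)$ for $k\ge1$. Since $\operatorname{tr}\bar\Gamma>2$, we get $\int(2-\operatorname{tr}\Gamma_{\chi'_t})\,dx<0$ for small $t$. So $\chi_t'$ is not the identity, and $(y_t,\sigma_t)\ne(y_0,\sigma_0)$. As (4) again tends to zero, $(y_0,\sigma_0)$ is not isolated. ■

The argument for (i) also gives a global error bound of the kind familiar from convex programming. Under A1–A4, every admissible pair satisfies

$$J(u_0,y_0)-\inf J\le\Delta_1(T)\qquad\forall T\in\mathcal T .$$

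For the identification of a scalar coefficient the theorem takes an explicit form.

COROLLARY. *Let $Q\subset(0,\infty)$ be compact, $a=u\xi$, and let A4 hold. Suppose there is an integrable holomorphic $\Phi\not\equiv0$, with horizontal direction $m$ and $n=im$, such that for a.e. $x$ the value $u_0(x)$ maximizes*

$$u\,(\xi_0\cdot m)^2+\frac{(\sigma_0\cdot n)^2}{u}\qquad\text{over }u\in Q. \tag{21}$$

*Then $u_0$ is the only coefficient in $U_{ad}$ that produces the boundary data $\varphi,\psi$. Under A5 this condition is also necessary for uniqueness.*

PROOF: Take $g=0$. We have $G(u)=\operatorname{diag}(1/u,u)$ and $\rho F^{-T}n=(\sigma_0\cdot n,\ \xi_0\cdot m)$. So the expression (21) equals $\rho\,\Gamma n\cdot n$, and the condition means $\Delta_0(T)=0$. State and flux determine the coefficient because $\nabla y\ne0$ a.e. It remains to apply Lemma 7 and the theorem. ■

As an example let $Q=[\alpha,\beta]$ with $\alpha<\beta$, and let $\overline\Omega$ lie in the strip $|x_2|<2\arctan\sqrt{\alpha/\beta}$. Put $u_0=\beta$ for $x_2>0$, $u_0=\alpha$ for $x_2<0$, and

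$$y_0=e^{x_1}\big(\cos x_2+\sqrt{\alpha\beta}\,u_0^{-1}\sin x_2\big).$$

Then $f_0$ is injective on the strip, and $\alpha\beta(\partial_1y_0)^2-(u_0\partial_2y_0)^2$ has the sign of $x_2$. So (21) holds with $\Phi=1$. This single measurement distinguishes $u_0$ from all other measurable coefficients with values in $[\alpha,\beta]$.

Problem (1-3) need not have a solution, but the theorem also covers the problem in which laminates are admitted. For simplicity let $a$ and $g$ be independent of $s$. Let $\hat Q$ be the set of all $(\zeta,\kappa)$ with $\operatorname{Re}\zeta>0$ such that $G(\zeta)\le M$ for some

$$(M,\kappa)\in\operatorname{conv}\{(G(\zeta'),\kappa'):(\zeta',\kappa')\in Z\}.$$

The system with control set $\hat Q$, flux $\zeta\xi$ and cost $\kappa\,(\operatorname{Re}\zeta)\,|\xi|^2$ satisfies A1–A3.

This enlarged problem has an optimal pair as soon as it has an admissible one. Indeed, represent a minimizing sequence by Lemma 2. For a subsequence, $\chi_j\to\chi\in\mathcal X$ uniformly, and $(\Gamma_{\chi_j},c_j)$ converges weakly to a selection $(\bar\Gamma,\bar c)$ of $\operatorname{conv}K(x)$. An H-limit does not exceed the weak limit [1], so $\Gamma_\chi\le\bar\Gamma$. By the definition of $\hat Q$, $(\Gamma_\chi,\bar c)$ satisfies (9), and Lemma 2 gives an optimal pair. Under A4 and A5 the Minimum Principle, including (20), therefore has solutions for the enlarged problem, and these are exactly its global minimizers.

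If only the Dirichlet data are prescribed, part (i) gives optimality among the controls that produce the same boundary flux. We make no claim for source terms, for costs proportional to the volume of a material, or for boundary data that violate A4.
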